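# Sharp Lipschitz Bounds for Fully Discrete Semi-Lagrangian Schemes in Stochastic Control with Maximum Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bokanowski, Picarelli and Zidani left open whether the solution of their fully discrete scheme for running maximum costs is Lipschitz continuous uniformly in the mesh. We show that it is not. For Lipschitz data, multilinear interpolation on a cubic grid, and steps $\Delta y\le\Delta x\le\sqrt h$, the worst Lipschitz constant has exact order $h^{-1/2}$ in dimension $d\ge2$ and $\log(1/h)$ in dimension one, however small $\Delta x$ is. The first order is attained by an uncontrolled planar problem with smooth data. The second is attained by a lookback option, for which no local monotone interpolation, linear or not, does better. If the interpolant is averaged over a cube of side $\nu\Delta x$, $0\le\nu\le1$, the exact orders become $1/(\nu+\sqrt h)$ and $\log(2+1/(\nu+\sqrt h))$. In particular, quadratic B-splines ($\nu=1$) give a mesh-independent bound, with no ellipticity assumption.

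**Keywords:** Hamilton–Jacobi–Bellman equations, semi-Lagrangian schemes, discrete gradient estimates, lower bounds, lookback options, maximum cost.

## 1. Introduction

Let $X$ solve the controlled equation
$$dX(s)=b(s,X(s),u(s))\,ds+\sigma(s,X(s),u(s))\,d\mathcal B(s),\qquad X(t)=x\in\mathbb R^d,$$
where $\mathcal B$ is a $p$-dimensional Brownian motion, and set
$$\vartheta(t,x,y)=\inf_u\mathbb E\,\psi\Big(X(1),\ y\vee\max_{t\le s\le1}g(X(s))\Big).$$
For Lipschitz data, $\vartheta$ is Lipschitz in $(x,y)$.

Bokanowski, Picarelli and Zidani [4] approximate $\vartheta$ by a semi-Lagrangian scheme of the type introduced in [11, 5]. They show that time discretization alone preserves Lipschitz continuity [4, Proposition 4.5]. In [4, Remark 4.6] they leave the same question open for the fully discrete scheme. Their error analysis passes through the semi-discrete scheme for this reason.

Regularity of numerical solutions is a known obstacle in Krylov's method of shaking the coefficients [8, 2]. Barles and Jakobsen [3, Section 1] point out that the necessary continuous dependence estimates are available only for special schemes. Krylov [9] obtains them, together with gradient bounds, for finite differences along fixed directions. The semi-Lagrangian error estimates in [7, 12] rely on regularity before interpolation. When the dynamics do not depend on $x$, as in [6], translation invariance gives a fully discrete bound. For general $\sigma(t,x,u)$ we know of no earlier uniform bound or counterexample for the fully discrete scheme.

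We answer the question of [4] negatively and determine the size of the loss. The mechanism is the following. The feet of two characteristics issued from neighbouring nodes differ by a grid vector plus $O(\sqrt h\,\Delta x)$. Interpolation turns this discrepancy into a jump of a whole cell with probability of order $\sqrt h$, and there are $1/h$ steps. We then determine how much smoothing of the interpolant restores a uniform bound. Our results concern regularity, and we make no claim about the optimality of the time discretization error in [4].

Section 2 describes the schemes and the results. Section 3 gives their Markov chain representation and a first modulus of continuity. Section 4 contains the counterexamples, and Section 5 proves matching bounds for the averaged schemes.

## 2. Formulation of the problem

### 2.1. Setting and preliminary results

The horizon is normalized to $1$. Let $h=1/N$ and $t_n=nh$, and consider the grid $\Delta x\,\mathbb Z^d\times\Delta y\,\mathbb Z$. Matrices carry the Frobenius norm. Fix $K\ge1$ and assume throughout:

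**(H1)** The control set $U$ is compact, $b$ and $\sigma$ are continuous, and $b(t,\cdot,u)$, $\sigma(t,\cdot,u)$, $g$, $\psi$ are $K$-Lipschitz.

**(H2)** $0<\Delta y\le\Delta x$.

Unless otherwise stated, $c$ and $C$ are positive constants depending only on $d$ and $K$.

Let $\xi$ be uniform on $\{\pm\sqrt p\,e_1,\dots,\pm\sqrt p\,e_p\}$, and put
$$F_n(x,u,\xi)=x+h\,b(t_{n+1},x,u)+\sqrt h\,\sigma(t_{n+1},x,u)\xi,\qquad \bar g=\Delta y\lceil g/\Delta y\rceil .$$
Given a reconstruction operator $I$ acting in $x$, the fully discrete scheme of [4, Section 4.2], including its projection step, is
$$W^N(x,y)=\psi(x,y\vee g(x)),\qquad W^n(x,y)=\min_{u\in U}\mathbb E\,(IW^{n+1})\big(F_n(x,u,\xi),\,y\vee\bar g(x)\big).\tag{2.1}$$
We study
$$\operatorname{Lip}(W)=\sup_{n,x,y,i}\frac{|W^n(x+\Delta x\,e_i,y)-W^n(x,y)|}{\Delta x}.$$

Let $I_0$ be multilinear interpolation. For $0\le\nu\le1$ define
$$I_\nu\phi(x)=\mathbb E\,I_0\phi(x+\nu\Delta x\,\zeta),\qquad \zeta\text{ uniform on }[-\tfrac12,\tfrac12]^d .$$
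These operators are monotone, reproduce affine functions, and use at most $3^d$ nodes. The operator $I_1$ is Schoenberg's quadratic B-spline approximation [13].

**Lattice units.** We may divide $x,y,\Delta y$ and the values of $b,\sigma,g,\psi,W$ by $\Delta x$. This leaves $h$, $K$ and $\operatorname{Lip}(W)$ unchanged, and the spatial grid becomes $\mathbb Z^d$. Lemmas and proofs use these units. The other statements use the original ones.

**Lemma 2.1.** *Let $0<\nu\le1$, and write $I_\nu\phi(\theta)=\sum_z\mathbf w(\theta-z)\phi(z)$. For $e=e_i$ there are probability weights $\mathbf q(\theta-\cdot)$, which are $C/\nu$-Lipschitz in $\theta$ for the $\ell^1$ norm, such that*
$$\partial_eI_\nu\phi(\theta)=\sum_z\mathbf q(\theta-z)\big(\phi(z+e)-\phi(z)\big),\tag{2.2}$$
$$\Big(\sum_z\mathbf q(\theta-z)|\phi(z+\iota e)|\Big)^2\le\frac4\nu\,I_\nu(\phi^2)(\theta),\qquad\iota\in\{0,1\}.\tag{2.3}$$
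*Moreover, for $0\le\mu\le1$,*
$$\sum_z\sqrt{\mathbf w(\theta-z)\,\mathbf w(\theta-\mu e-z)}\ge1-\mu^2/\nu.\tag{2.4}$$

*Proof.* Put $q(t)=\mathbb P(0<t+\nu\zeta^1<1)$ and $w(t)=\int_t^{t+1}q$. Then $\mathbf w(t)=\prod_lw(t_l)$. Summation by parts gives (2.2) with $\mathbf q(t)=q(t_i)\prod_{l\ne i}w(t_l)$.

The function $q$ is $1/\nu$-Lipschitz. Its integer translates sum to one, and at most two of them are nonzero at any point. Integrating the Lipschitz bound from either end of $[t,t+1]$ gives
$$w(t)\ge\tfrac\nu2\max\{q(t),q(t+1)\}^2 .$$
Thus (2.3) follows from the Cauchy–Schwarz inequality.

We also have $|w'(t)|=|q(t+1)-q(t)|\le\sqrt{2w(t)/\nu}$, so $\sqrt w$ is $(2\nu)^{-1/2}$-Lipschitz. The left side of (2.4) equals
$$1-\tfrac12\sum_{z\in\mathbb Z}\big(\sqrt{w(\theta_i-z)}-\sqrt{w(\theta_i-\mu-z)}\big)^2,$$
and this sum has at most four nonzero terms. ∎

### 2.2. Summary of the main results

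For $\kappa>0$ set
$$\lambda_1(\kappa)=\log(2+1/\kappa),\qquad\lambda_d(\kappa)=1+1/\kappa\quad(d\ge2).$$
These functions decrease, and $\lambda_d(\kappa/M)\le M\lambda_d(\kappa)$ for $M\ge1$.

Theorems 4.1, 5.1 and 5.5 together show that, for all $d,p\ge1$, $\nu\in[0,1]$ and $\Delta y\le\Delta x\le\sqrt h$, the scheme with $I=I_\nu$ satisfies
$$\boxed{\ c\,\lambda_d(\nu+\sqrt h)\ \le\ \sup_{\text{data satisfying (H1)}}\operatorname{Lip}(W)\ \le\ C\,\lambda_d(\nu+\sqrt h).\ }\tag{2.5}$$
The lower bounds in (2.5) are proved for $p=1$. They extend to every $p$ by taking $p$ identical columns $\sigma/\sqrt p$. The examples in our theorems are uncontrolled, with coefficients bounded and Lipschitz in time uniformly in the mesh. They therefore also satisfy the additional hypothesis (H1′) of [4].

For $\nu=0$, Theorem 4.2 attains the order $h^{-1/2}$ with one fixed smooth problem. When $\Delta x\le h$, it also attains it with a uniformly elliptic problem that depends on the mesh. For $\nu=1$, Corollary 5.4 gives the regularity asked for in [4].

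### 2.3. Motivations

**Lookback options.** Difference quotients of $W$ are the numerical hedging ratios. Theorem 4.1 shows that they can diverge for the simplest lookback payoff, although the prices converge.

**Error analysis.** Applying Krylov's method directly to a scheme requires continuous dependence on the data. Corollary 4.3 shows that the usual linear estimate fails for interpolation. Corollary 5.4 proves it for quadratic B-splines, up to $O(\Delta y)$.

## 3. The controlled Markov chain

### 3.1. Dynamic programming

In this section $I=I_\nu$. We use the standard interpretation of a monotone scheme as a control problem [10]. Define $v^n$ on $\mathbb Z^d\times\mathbb R$ by
$$v^N(x,y)=\psi(x,y\vee g(x)),\qquad v^n(x,y)=\min_{u\in U}\mathbb E\,I_\nu v^{n+1}\big(F_n(x,u,\xi),y\vee g(x)\big).\tag{3.1}$$
Both $v^n$ and $W^n$ are $K$-Lipschitz in $y$, by induction.

Let $\xi_k,\zeta_k,\eta_k$ be independent, with $\xi_k,\zeta_k$ distributed as above and $\eta_k$ uniform on $[0,1)^d$. Let $\mathcal F_k$ be generated by the variables with index less than $k$, and write $\mathbb E_k$ for conditional expectation given $\mathcal F_k$. For adapted controls put
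$$\theta_k=F_k(X_k,u_k,\xi_k),\qquad X_{k+1}=\lfloor\theta_k+\nu\zeta_k+\eta_k\rfloor,\qquad Y_{k+1}=Y_k\vee g(X_k),\tag{3.2}$$
with the integer part taken coordinatewise. We call $\theta_k$ the *foot*. Given $\mathcal F_k$ and $\xi_k$, the expectation of $\phi(X_{k+1})$ is $I_\nu\phi(\theta_k)$.

Hence $v^k(X_k,Y_k)$ is a submartingale. It is a martingale under a minimizing feedback, and we then call the chain *optimal*. In particular,
$$v^n(x,y)=\min_{(u_k)}\mathbb E\,\psi\Big(X_N,\,y\vee\max_{n\le k\le N}g(X_k)\Big),\qquad X_n=x.\tag{3.3}$$
The same formula holds for $W$, with $\bar g$ in place of $g$ at times $k<N$. Therefore
$$|W-v|\le K\Delta y.\tag{3.4}$$

### 3.2. A first modulus of continuity

**Lemma 3.1.** *Let $X,X'$ start from $x,x'$ at time $n$, with the same noise and the same adapted controls. Suppose that the feet of $X'$ are displaced by deterministic vectors $\mu_k$, and that $\rho=|x-x'|+\sum_k|\mu_k|>0$. Then*
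$$\mathbb E\max_k|X'_k-X_k|\le C\rho\,\lambda_d(\rho\sqrt h).$$
*If $d=1$, then also $\mathbb E|X'_k-X_k|\le C\rho$ for every $k$.*

*Proof.* Put $Z=X'-X$ and write
$$Z_{k+1}=Z_k+D_k+\mu_k+R_k,$$
where $Z_k+D_k+\mu_k$ is the difference of the feet. By (H1),
$$|\mathbb E_kD_k|\le Kh|Z_k|,\qquad\mathbb E_k|D_k|^2\le2K^2h|Z_k|^2 .$$

For real $a,z$ and $\eta$ uniform on $[0,1)$, the variable $\lfloor a+z+\eta\rfloor-\lfloor a+\eta\rfloor$ has mean $z$ and values in $\{\lfloor z\rfloor,\lceil z\rceil\}$. Its variance is at most $\operatorname{dist}(z,\mathbb Z)$. Thus, given $\mathcal F_k$ and $\xi_k$, each coordinate of $R_k$ is centered with variance at most $1\wedge|D_k+\mu_k|$. The inequalities of Doob and Gronwall give
$$\mathbb E\max_k|Z_k|^2\le C\Big(\rho^2+\sum_k\mathbb E|R_k|^2\Big).\tag{3.5}$$
The sum is at most $dN$, which proves the result for $d\ge2$.

Let $d=1$. Since $|\cdot|$ is affine between consecutive integers,
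$$\mathbb E_k|Z_{k+1}|=\mathbb E_k|Z_k+D_k+\mu_k|\le(1+Ch)|Z_k|+|\mu_k|,$$
where we used the Cauchy–Schwarz inequality for $Z_k+D_k$. So $(1+Ch)^{n-k}|Z_k|+\sum_{l\ge k}|\mu_l|$ is a nonnegative supermartingale starting at $\rho$.

It follows that $\mathbb E|Z_k|\le C\rho$, and hence $\sum_k\mathbb E R_k^2\le C\rho\sqrt N$. The maximal inequality and (3.5) now yield
$$\mathbb P\Big(\max_k|Z_k|>z\Big)\le C\min\Big\{1,\ \frac\rho z,\ \frac{\rho(\rho+\sqrt N)}{z^2}\Big\}.$$
Integration in $z$ completes the proof. ∎

**Proposition 3.2.** *Assume (H1)–(H2), and let $I=I_\nu$. For distinct nodes $x,x'$,*
$$|W^n(x,y)-W^n(x',y)|\le C|x-x'|\,\lambda_d\big(\sqrt h\,|x-x'|/\Delta x\big),$$
*and the same holds for $v$. If $d=1$ and $\psi$ does not depend on $y$, then $\operatorname{Lip}(W)\le C$.*

*Proof.* Combine (3.3), (3.4) and Lemma 3.1. ∎

*Remark 3.3.* Estimate (3.5) also holds when $X'$ is not rounded at all, because $R_k$ is still centered and bounded. Hence, for every $\nu$, the solution $W$ is within $C\Delta x/\sqrt h$ of the semi-discrete solution. Replacing $I_0$ by $I_1$ therefore preserves the error estimate of [4, Theorem 5.6].

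## 4. Loss of Lipschitz continuity

### 4.1. A lookback option

Call $I$ a *local monotone interpolation of radius $r\ge\sqrt d$* if it preserves order, reproduces nodal values and affine functions, and $I\phi(\theta)$ depends only on the nodes within distance $r\Delta x$ of $\theta$. Neither linearity nor translation invariance is required.

**Theorem 4.1.** *Let $d\ge1$, $p=1$, $\Delta y\le\Delta x\le\sqrt h$, and*
$$b=0,\qquad\sigma(x)=\min(x_1^+,1)\,e_1,\qquad g(x)=x_1,\qquad\psi(x,y)=y.$$

(i) *For every local monotone interpolation of radius $r$, one has $\operatorname{Lip}(W)\ge c_r\lambda_1(\sqrt h)$, where $c_r>0$ depends only on $r$.*

(ii) *For $I=I_\nu$, one has $\operatorname{Lip}(W)\ge c\,\lambda_1(\nu+\sqrt h)$.*

*Proof.* Put $\nu=0$ in case (i), and $r=2\sqrt d$ in case (ii). Constants may depend on $r$. Let $\kappa=\nu+\sqrt h$, and let $a\ge1$ be an integer.

*Step 1: reduction to a martingale.* In both cases, $I\phi(\theta)\ge\varphi(\theta)$ whenever $\varphi$ is affine and $\varphi\le\phi$ at the nodes within distance $r$ of $\theta$. By linear programming duality, there is a probability measure on these nodes, with mean $\theta$, under which the mean of $\phi$ is at most $I\phi(\theta)$.

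Start from $(X_0,Y_0)=(ae_1,0)$. Put $Y_{k+1}=Y_k\vee\bar g(X_k)$, and draw $X_{k+1}$ from the measure associated with the foot $\theta_k$ and with $\phi=W^{k+1}(\cdot,Y_{k+1})$. Then $W^k(X_k,Y_k)$ is a supermartingale. The first coordinate $Z_k$ of $X_k$ is an integer-valued martingale, and
$$W^0(ae_1,0)\ge\mathbb E\max_kZ_k .$$
When $0\le Z_k\le\sqrt N$, the first coordinate of the foot is $Z_k\pm\sqrt hZ_k$. In that case $|Z_{k+1}-Z_k|\le r+1$ and, by integrality,
$$\mathbb E_k(Z_{k+1}-Z_k)^2\ge\mathbb E_k|Z_{k+1}-Z_k|\ge\sqrt h\,Z_k .$$

*Step 2: the value at $ae_1$.* For $a\le z\le\sqrt N$, let $\tau$ be the exit time of $Z$ from $(a/2,z)$. Since $|Z_{\tau\wedge N}|\le(r+2)z$, the variance bound gives
$$\mathbb P(\tau>N)\le\frac{2(r+2)^2z^2}{a\sqrt N}.$$
Optional stopping gives
$$a\le\frac a2+(r+2)z\,\mathbb P\Big(\max_kZ_k\ge z\Big)+z\,\mathbb P(\tau>N).$$
Consequently $\mathbb P(\max_kZ_k\ge z)\ge a/(4(r+2)z)$ whenever
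$$a^3\le z^3\le\frac{a^2\sqrt N}{8(r+2)^2}.$$
Every such $z$ is at most $\sqrt N$. Integrating over this range, we obtain
$$W^0(ae_1,0)\ge c\,a\log(\sqrt N/a)-Ca.\tag{4.1}$$
If the range is empty, (4.1) follows from $W^0(ae_1,0)\ge0$.

*Step 3: the value at $-ae_1$.* Take $a=\lceil\kappa^{1/3}\sqrt N\rceil\le2\kappa^{1/3}\sqrt N$. In case (i), $W^0(-ae_1,0)=0$, because $\sigma$ vanishes at that node.

In case (ii), the first coordinate of (3.2) makes steps $\pm1$, each with probability $\nu/8$, until it reaches $0$. By Kolmogorov's inequality it reaches $0$ with probability at most $\nu N/(4a^2)$. From there its expected maximum is at most $C\sqrt N$, by the inequalities of Doob and Gronwall. Thus
$$W^0(-ae_1,0)\le C\nu N^{3/2}a^{-2}+1\le Ca .$$

Comparison with (4.1) gives $\operatorname{Lip}(W)\ge c\log(1/\kappa)-C$. The terminal condition gives $\operatorname{Lip}(W)\ge1$, and the two bounds imply the theorem. ∎

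In case (i), Steps 1 and 2 apply unchanged to the Black–Scholes coefficient $\sigma(x)=x$ in dimension one. With $a=1$ they show that the numerical hedging ratio on the first cell is at least $c_r\log(1/h)$.

By Proposition 3.2, the loss for $I_\nu$ in dimension one is caused entirely by the maximum cost. Near the origin the chain resembles a critical branching process, whose expected maximum is known to grow logarithmically [1].

### 4.2. Examples in the plane

**Theorem 4.2.** *Let $d=p=2$, $b=0$ and $\sigma(x)=\operatorname{diag}(s(x_2),s(x_1))$. Let $I$ be any operator that reduces to linear interpolation on each edge of the grid.*

(i) *Let $s$ be smooth, odd, bounded and $1$-Lipschitz, with $s(z)=z$ on $[-1,1]$. Let $\Delta x\le\sqrt h$. For $g=0$ and $\psi(x,y)=|x|$,*
$$W^0(\Delta x\,e_1,0)-W^0(0,0)\ge\frac{\Delta x}{34\sqrt h}.\tag{4.2}$$
*For the smooth costs $g(x)=x_1$ and $\psi(x,y)=y$, one has $\operatorname{Lip}(W)\ge1/(136\sqrt h)$.*

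(ii) *If $\Delta x\le h\le1/25$, there are $1$-Lipschitz functions $s$ and $g$, depending on the mesh, with $1\le s\le3$, for which (4.2) holds with $\psi(x,y)=y$.*

*Proof.* All feet lie on grid lines, so we may take $I=I_0$.

*Step 1: escape from the origin.* Consider (i). The origin is absorbing. From a node with $|x|\le\sqrt N/2$, the chain moves
$$\text{to each of }x\pm e_1\text{ with probability }\frac{\sqrt{2h}\,|x_2|}4,\qquad\text{to each of }x\pm e_2\text{ with probability }\frac{\sqrt{2h}\,|x_1|}4,$$
and otherwise stays at $x$. In particular, none of these transitions enters the origin from another node.

Suppose that $x\ne0$ and, by symmetry, that $|x_1|\ge|x_2|$. The function $f(z)=(x_1^2+z^2)^{1/2}$ satisfies $f''\ge5^{-3/2}/|x_1|$ on $[x_2-1,x_2+1]$. The horizontal moves do not decrease the expected norm, by convexity. Hence, on $\{X_k=x\}$,
$$\mathbb E_k|X_{k+1}|-|X_k|\ge\frac{\sqrt{2h}}{4\cdot5^{3/2}}\ge\frac{\sqrt h}{32}.$$
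Start at $e_1$, and let $\tau$ be the first time that $|X_k|>\sqrt N/2$. Then
$$\mathbb E|X_{\tau\wedge N}|\ge\sqrt N\max\Big\{\frac{\mathbb P(\tau\le N)}2,\frac{\mathbb P(\tau>N)}{32}\Big\}\ge\frac{\sqrt N}{34}.\tag{4.3}$$

*Step 2: proof of (i).* The chain is a martingale, so $\mathbb E|X_N|\ge\sqrt N/34$. This is (4.2).

For the smooth costs, $W^0(0,0)=0$. The transition law is invariant under the symmetries of the square. Summing over $e\in\{\pm e_1,\pm e_2\}$, with $X_0=e_1$, we obtain
$$\sum_eW^0(e,0)\ge\sum_e\mathbb E\max_k(e\cdot X_k)^+\ge\mathbb E|X_N|\ge\sqrt N/34 .$$
One of the four terms on the left is at least $\sqrt N/136$.

*Step 3: proof of (ii).* In the original units put
$$Q=\Delta x\Big\lceil\frac{\sqrt{2h}}{\Delta x}\Big\rceil,\qquad s(z)=\frac Q{\sqrt{2h}}+\operatorname{dist}(z,Q\mathbb Z),\qquad g(x)=\operatorname{dist}(x,Q\mathbb Z^2).$$
The constant part of $s$ moves each foot by exactly one period. The chain started at $0$ therefore stays in $Q\mathbb Z^2$, and $W^0(0,0)=0$.

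In lattice units the half-period is at least $\sqrt{N/2}\ge\sqrt N/2+1$. Modulo the period, the chain started at $e_1$ thus has the transitions of Step 1 up to time $\tau$, and $g$ equals its norm up to and including that time. Now (4.3) gives (4.2). ∎

**Corollary 4.3.** *Let $d=p=2$, $I=I_0$ and $\Delta y\le\Delta x=h^a$, with $a>1/2$. As $h\to0$, the following hold over the class (H1).*

(i) *The solutions are uniformly $\alpha$-Hölder in $x$, at distances at most $1$, if and only if $\alpha\le1-1/(2a)$.*

(ii) *There is no uniform estimate $\|W-W'\|_\infty\le C(\varepsilon+\Delta x)$ for two sets of data at uniform distance $\varepsilon$.*

*Proof.* Proposition 3.2 gives the modulus $C(|x-x'|+\Delta x^{1-1/(2a)})$, and (4.2) shows that it is attained at neighbouring nodes. This proves (i). For (ii), translate the data of (4.2) by one cell. ∎

## 5. Sharp bounds for the averaged schemes

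### 5.1. Upper bound

**Theorem 5.1.** *Assume (H1)–(H2), and let $I=I_\nu$ with $0\le\nu\le1$. Then*
$$\operatorname{Lip}(W)\le C\lambda_d(\nu+\sqrt h),$$
*and the same holds for $v$. No relation between $h$ and $\Delta x$ is needed.*

The proof uses Krylov's shaken coefficients [8] to write a discrete gradient in terms of two bounded supermartingales. Their variances then play the role of the energy term in Bernstein's method.

Let $\nu>0$, and fix a time window $\{n,\dots,n+m\}$. Fix a function $\phi$ that is $K$-Lipschitz in $y$ and whose increments between neighbouring nodes are at most $L$, where $L\ge K$.

By a *problem* we mean $P=(U,b,\sigma,g)$ as in (H1), except that $g$ may also depend continuously on $u$. Let $v_P$ solve the recursion (3.1) on the window, with $v_P^{n+m}=\phi$. The chain is (3.2), with $Y_{k+1}=Y_k\vee g(X_k,u_k)$.

For two problems with the same control set, let $\|P-P'\|$ be the largest of the uniform distances between their three coefficients. Let $\Omega$ be the least constant such that
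$$\|v_P^k-v_{P'}^k\|_\infty\le\Omega\,\|P-P'\|\tag{5.1}$$
for all such pairs and all $k$ in the window. This constant is finite. Indeed, backward induction gives a Lipschitz bound for $v_P^k$ that may depend on $m$ but not on $P$, and a second induction then gives (5.1).

Fix $e=e_i$. The translate $v_P(\cdot+e,\cdot)$ solves a problem at distance at most $K$ from $P$, with a terminal value within $L$ of $\phi$. Hence
$$|v_P^k(x+e,y)-v_P^k(x,y)|\le L+K\Omega.\tag{5.2}$$
Put $\beta=L+2K\Omega$.

**Lemma 5.2.** *Let $(X,Y)$ be an optimal chain for $P$, started from $(x,y)$ at a time $l$ of the window. For $l\le k<n+m$ set*
$$G_k=\partial_eI_\nu v_P^{k+1}(\theta_k,Y_{k+1}).$$
*There are $\mathcal F_k$-measurable variables $H_k$, with $|H_k|\le2\beta$, such that*
$$\sum_k\mathbb E(G_k-H_k)^2\le\frac{64\beta^2}\nu,\qquad\mathbb EH_k\ge v_P^l(x+e,y)-v_P^l(x,y)-K\Omega .$$

*Proof.* Consider the problem with controls $(u,z)\in U\times\{0,-e\}$ in which $b,\sigma,g$ are evaluated at $x+z$. Let $S$ be its solution, with the same terminal value $\phi$. Regarding $P$ as a problem that ignores $z$, we get $0\le v_P-S\le K\Omega$ from (5.1). Define
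$$A^k(x,y)=v_P^k(x,y)-S^k(x,y),\qquad B^k(x,y)=v_P^k(x,y)-S^k(x+e,y).$$
Then $0\le A\le K\Omega$, while $|B|\le\beta$ by (5.2). Moreover,
$$v_P^k(x+e,y)-v_P^k(x,y)=A^k(x+e,y)-B^k(x,y).\tag{5.3}$$

The choice $z=0$ shows that $S^k(X_k,Y_k)$ is a submartingale. The choice $z=-e$ shows the same for $S^k(X_k+e,Y_k)$, since $I_\nu$ commutes with lattice translations. The same process $Y$ serves in both cases because $g$ has also been shaken. Thus $A_k=A^k(X_k,Y_k)$ and $B_k=B^k(X_k,Y_k)$ are supermartingales bounded by $\beta$.

Since $\beta-B_k$ is a nonnegative submartingale,
$$\mathbb E\operatorname{Var}_kB_{k+1}\le\mathbb E(\beta-B_{k+1})^2-\mathbb E(\beta-B_k)^2 .$$
These variances therefore sum to at most $4\beta^2$, and likewise for $A$.

Set $H_k=\mathbb E_kA_{k+1}-\mathbb E_kB_{k+1}$. By (2.2) and (5.3),
$$G_k-H_k=\sum_z\mathbf q(\theta_k-z)\Big[\big(A^{k+1}(z+e,Y_{k+1})-\mathbb E_kA_{k+1}\big)-\big(B^{k+1}(z,Y_{k+1})-\mathbb E_kB_{k+1}\big)\Big].$$
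The variable $Y_{k+1}$ is $\mathcal F_k$-measurable, so (2.3) gives
$$\mathbb E_k(G_k-H_k)^2\le\frac8\nu\big(\operatorname{Var}_kA_{k+1}+\operatorname{Var}_kB_{k+1}\big).$$
Summation proves the first inequality. For the second, use $\mathbb EH_k\ge-\mathbb EB_{k+1}\ge-B^l(x,y)$ together with (5.3). ∎

**Lemma 5.3.** *There is $\alpha_0\in(0,1)$, depending only on $d$ and $K$, such that $\Omega\le2K+C\alpha L$ whenever $0<\alpha\le\alpha_0$ and $mh\le\alpha^2\nu$.*

*Proof.* First let $P,P'$ have the same $g$, and put $\varepsilon=\|P-P'\|$ and $D=v_{P'}-v_P$. Along an optimal chain for $P$, the feet of the two problems differ by
$$\delta_k=h(b'-b)+\sqrt h(\sigma'-\sigma)\xi_k,$$
with the coefficients evaluated at $(t_{k+1},X_k,u_k)$. Thus $|\mathbb E_k\delta_k|\le h\varepsilon$ and $\mathbb E|\delta_k|^2\le2h\varepsilon^2$.

Use $u_k$ as a competitor in the recursion for $P'$. By Lemma 2.1, $\nabla I_\nu v_P$ is $C\beta/\nu$-Lipschitz and $|\nabla I_\nu D|\le C\Omega\varepsilon$. Therefore
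$$D^k(X_k,Y_k)\le\mathbb E_k\Big[D^{k+1}(X_{k+1},Y_{k+1})+\delta_k\cdot\nabla I_\nu v_P^{k+1}(\theta_k,Y_{k+1})\Big]+O(\varepsilon^2),$$
where the remainder is uniform in the pair of problems and in the starting point.

Sum over $k$, use $D^{n+m}=0$, and apply Lemma 5.2 in each coordinate. The terms $H_k$ contribute at most $2d\beta mh\,\varepsilon$. By the Cauchy–Schwarz inequality, the terms $G_k-H_k$ contribute at most $8d\beta\sqrt{2mh/\nu}\,\varepsilon$. Exchanging $P$ and $P'$, we conclude that
$$\|D\|_\infty\le C\alpha\beta\varepsilon+O(\varepsilon^2).$$

Convex combinations of $P$ and $P'$ are again problems. Divide the segment between them into $M$ equal parts and let $M\to\infty$. This removes the remainder.

Finally, changing $g$ by $\varepsilon$ changes $Y$ by at most $\varepsilon$ for every adapted control, and hence changes the value by at most $K\varepsilon$. We have proved that
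$$\Omega\le K+C\alpha(L+2K\Omega).$$
Since $\Omega$ is finite, the result follows for $\alpha_0$ small enough. ∎

*Proof of Theorem 5.1.* By (3.4), it suffices to bound $L=K\vee\operatorname{Lip}(v)$. Proposition 3.2 gives $L\le C\lambda_d(\sqrt h)$.

Let $\alpha\le\alpha_0$ be a constant, chosen at the end in terms of $d$ and $K$. The constants $C$ below do not depend on $\alpha$. If $\alpha^2\nu<\sqrt h$, the preceding bound already suffices. Assume therefore that $\sqrt h\le\alpha^2\nu$, and set $m=\lfloor\alpha^2\nu N\rfloor\ge1$. Then
$$\tfrac12\alpha^2\nu\le mh\le\alpha^2\nu,\qquad m\nu\ge\tfrac12\alpha^{-2}.$$
We bound $v^n(x+e,y)-v^n(x,y)$ from above for $e=e_i$. The case $e=-e_i$ follows by reflecting a coordinate.

If $n+m>N$, apply Lemma 5.3 and (5.2) on the window ending at $N$. The increments of $v^N$ are at most $K+K^2$, so the increment in question is at most $C$. From now on $n+m\le N$.

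*Step 1: averaging the gradient.* Take $\phi=v^{n+m}$. Lemma 5.3 gives $\Omega\le2K+C\alpha L$ and $\beta\le CL$. Along the optimal chain from $(n,x,y)$ put
$$\Gamma=\frac1m\sum_{k=n}^{n+m-1}G_k .$$
By (2.2), $|\Gamma|\le L$. Lemma 5.2 yields
$$v^n(x+e,y)-v^n(x,y)\le\mathbb E\Gamma+K\Omega+\frac{8\beta}{\sqrt{m\nu}}\le\mathbb E\Gamma+C+C\alpha L.\tag{5.4}$$

*Step 2: adding a drift.* Let $(X',Y')$ start at the same point and use the same feedback, evaluated at its own state. Displace its feet by $-\sqrt h\,e$ for $n\le k<n+m$. Define $G'_k$ and $\Gamma'$ by the same formulas as $G_k$ and $\Gamma$, using the feet before displacement.

Then $\Gamma$ and $\Gamma'$ are the same function of the paths $(\xi_k,X_{k+1})_{n\le k<n+m}$ and $(\xi_k,X'_{k+1})_{n\le k<n+m}$, respectively. Let $\pi,\pi'$ be the laws of these paths. Applying (2.4) step by step gives the Hellinger affinity bound
$$\sum\sqrt{\pi\pi'}\ge(1-h/\nu)^m\ge1-\alpha^2 .$$
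The Cauchy–Schwarz inequality then gives $\sum|\pi-\pi'|\le3\alpha$. Hence
$$\mathbb E\Gamma\le\mathbb E\Gamma'+3\alpha L.\tag{5.5}$$

*Step 3: the effect of the drift.* During the window, optimality of the feedback and Lemma 2.1 give
$$\mathbb E_kv^{k+1}(X'_{k+1},Y'_{k+1})\le v^k(X'_k,Y'_k)-\sqrt h\,\mathbb E_kG'_k+CLh/\nu .$$
After the window, $v^k(X'_k,Y'_k)$ is a martingale. With $\rho=m\sqrt h$, it follows that
$$\mathbb Ev^N(X'_N,Y'_N)\le v^n(x,y)-\rho\,\mathbb E\Gamma'+C\alpha^2L\rho .$$

On the other hand, the controls of $X'$ are admissible for the undisplaced chain. By (3.3) and Lemma 3.1,
$$v^n(x,y)\le\mathbb Ev^N(X'_N,Y'_N)+C\rho\,\lambda_d(mh).$$
Therefore
$$\mathbb E\Gamma'\le C\lambda_d(mh)+C\alpha^2L.\tag{5.6}$$

Combining (5.4)–(5.6) and taking the supremum gives
$$L\le C\alpha^{-2}\lambda_d(\nu)+C\alpha L .$$
Choose $\alpha$ so that $C\alpha\le1/2$. Since $\sqrt h\le\nu$, we have $\lambda_d(\nu)\le2\lambda_d(\nu+\sqrt h)$, and the theorem follows. ∎

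**Corollary 5.4.** *Assume (H1)–(H2), and let $I=I_1$. Then $\operatorname{Lip}(W)\le C$. If two sets of data satisfying (H1) have the same control set, and their functions $b,\sigma,g,\psi$ differ uniformly by at most $\varepsilon$, then*
$$\|W-W'\|_\infty\le C(\varepsilon+\Delta y).$$
*If in addition $|b|,|\sigma|\le K$ and $\Delta x\le\sqrt h$, then $\|W^n-W^l\|_\infty\le C|t_n-t_l|^{1/2}$.*

*Proof.* The first assertion is Theorem 5.1.

For the second, suppose that $N\ge\alpha_0^{-2}$, and divide the time grid into at most $C$ windows with $mh\le\alpha_0^2$. On each window apply Lemma 5.3 with $\phi=v^{n+m}$. The recursion is nonexpansive in its terminal value, so the errors add up to at most $C\varepsilon$. If $N<\alpha_0^{-2}$, the Lipschitz bound shows directly that each step contributes at most $C\varepsilon$. In both cases, conclude with (3.4).

For the last assertion, work in the original units and let $n<l$. The rounding errors are centered and bounded by $C\sqrt h$. Hence $\mathbb E\max_{n\le k\le l}|X_k-x|\le C(t_l-t_n)^{1/2}$. Now use the Lipschitz bound, (3.4), and the identities
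$$v^n(x,y)=\min_{(u_k)}\mathbb Ev^l(X_l,Y_l),\qquad v^l(x,y)=v^l(x,y\vee g(x)).\qquad∎$$

### 5.2. Lower bound

When $\nu>0$ no node is absorbing, so the argument of Theorem 4.2 no longer applies. We replace the absorbing node by an expanding region on which $\sigma$ vanishes. One chain remains inside this region, while a nearby chain keeps ahead of it.

**Theorem 5.5.** *Let $d\ge2$, $\Delta x\le\sqrt h$ and $I=I_\nu$ with $0\le\nu\le1$. There is an uncontrolled problem, depending on $\nu$ and on the mesh, such that*
$$\operatorname{Lip}(W)\ge\frac c{\nu+\sqrt h}.$$
*It has $p=1$, $b=0$, $g=0$ and a $1$-Lipschitz cost $\psi=\psi(x)$. Its coefficient $\sigma$ is bounded by $1$ and is $1$-Lipschitz in each of $t$ and $x$.*

*Proof.* Put $\kappa=\nu+\sqrt h$. We shall choose an absolute constant $\gamma\le1/8$, and then an absolute constant $M\ge\gamma^{-2}$. If $M\kappa>1/4$, take $\sigma=0$ and $\psi=x_1$. Assume from now on that $M\kappa\le1/4$.

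*Step 1: construction.* Choose $J\ge0$ so that the numbers $\ell_j=4^{j-J-1}$, $0\le j\le J$, satisfy $M\kappa\le\ell_0<4M\kappa$. Set
$$\gamma_j=\gamma\big(2^{-j/2}+2^{-(J-j)/2}\big),\qquad r_j=\gamma_j\ell_j\sqrt N,\qquad r_{J+1}=r_J .$$
Then $1\le r_j\le r_{j+1}\le6r_j$.

Take consecutive time intervals, open on the left, of lengths $\ell_0,\dots,\ell_J$, with the last one ending at $1$. Step $k$ belongs to *phase $j$* if $t_{k+1}$ lies in the $j$th interval. Let $n$ be the first step of phase $0$.

Let $\chi_j$ be the trapezoidal function that vanishes outside the $j$th interval and equals $1$ on its middle half. Since $N\ell_j\ge M\ge64$, phases $0,\dots,j$ contain at most $2N\ell_j$ steps, and at least $N\ell_j/4$ steps have $\chi_j(t_{k+1})=1$.

Let $i(j)=1$ for even $j$ and $i(j)=2$ for odd $j$. Define
$$f_j(z)=\min\{(|z|-r_j)^+,r_j\},\qquad\sigma(t,x)=\sum_{j=0}^J\chi_j(t)f_j(x_{i(j)})\,e_{i(j+1)},\qquad\psi(x)=f_J(x_{i(J+1)}).$$
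These functions are $1$-Lipschitz in $x$. In the original units, on the $j$th interval, $|\sigma|\le\Delta x\,r_j\le\gamma_j\ell_j\le1$, and the Lipschitz constant in time is at most $4\gamma_j\le1$.

*Step 2: the chain started at $0$.* For $i=1,2$ consider the centered walks
$$Z_k^i=\sum_{l=n}^{k-1}\lfloor\nu\zeta_l^i+\eta_l^i\rfloor,$$
whose steps have variance $\nu/4$. Let $E$ be the event that, for every $j$, both walks stay in $[-r_j/2,r_j/2]$ until the end of phase $j$. Kolmogorov's inequality gives
$$\mathbb P(E^c)\le\sum_j\frac{4\nu}{\gamma_j^2\ell_j}\le\frac8{\gamma^2M}.$$
On $E$, induction shows that $\sigma$ vanishes along the chain started from $0$ at time $n$. Its first two coordinates are then $Z^1,Z^2$, and $\psi(X_N)=0$. Thus
$$W^n(0,0)\le r_J\,\mathbb P(E^c).\tag{5.7}$$

*Step 3: the chain started at $x^*=\lceil3r_0\rceil e_1$.* Put
$$\Sigma_j=\sum_{k\text{ in phase }j}\Big\lfloor\gamma_j\ell_j\chi_j(t_{k+1})\xi_k+\nu\zeta_k^{i(j+1)}+\eta_k^{i(j+1)}\Big\rfloor .$$
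The summands are independent and symmetric, with values in $\{-1,0,1\}$. The $k$th summand is nonzero with a probability $\pi_k$ satisfying $\gamma_j\ell_j\chi_j(t_{k+1})\le\pi_k\le1/2$. Hence $\sum_k\pi_k\ge r_j^2/(4\gamma_j)$.

By Fourier inversion, for every integer $z$,
$$\mathbb P(\Sigma_j=z)\le\frac1{2\pi}\int_{-\pi}^{\pi}\exp\Big(-(1-\cos t)\sum_k\pi_k\Big)\,dt\le\Big(\sum_k\pi_k\Big)^{-1/2}\le\frac{2\sqrt{\gamma_j}}{r_j}.$$

Let $a_j$ be coordinate $i(j+1)$ of the chain at the start of phase $j$, and let $E_j=\{|a_j+\Sigma_j|\ge3r_{j+1}\}$. Since $a_j$ is independent of $\Sigma_j$,
$$\sum_j\mathbb P(E_j^c)\le\sum_j(6r_{j+1}+1)\frac{2\sqrt{\gamma_j}}{r_j}\le74\sum_j\sqrt{\gamma_j}\le C\sqrt\gamma .$$

We claim that on $E\cap\bigcap_jE_j$, coordinate $i(j)$ has modulus at least $3r_j$ at the start of phase $j$. This holds for $j=0$. Suppose that it holds for $j$. During phase $j$ that coordinate has the increments of $Z^{i(j)}$, so its modulus remains at least $2r_j$. Thus $f_j=r_j$ throughout the phase, and coordinate $i(j+1)$ ends at $a_j+\Sigma_j$. The event $E_j$ completes the induction. At the end of the last phase the same argument gives $\psi(X_N)=r_J$.

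*Step 4: conclusion.* Choose $\gamma$, and then $M$, so that $\mathbb P(E^c)+\sum_j\mathbb P(E_j^c)\le1/4$. By Step 3 and (5.7),
$$W^n(x^*,0)-W^n(0,0)\ge r_J/2 .$$
Since $|x^*|\le4r_0$ and $\gamma_0=\gamma_J$,
$$\operatorname{Lip}(W)\ge\frac{r_J}{8r_0}=\frac{\ell_J}{8\ell_0}\ge\frac1{128M\kappa}.$$
This proves the theorem and completes the proof of (2.5). ∎
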